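\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lm}{\lambda_{\rm max}}

\begin{document}

\title{The fastest approach to the Tracy-Widom distribution
in regular unitary ensembles with $p$ cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N\times N$ Hermitian random matrices with weight $e^{-N\tr V}$,
where $V$ is a fixed real analytic confining potential whose limiting density is
regular and supported on $p$ intervals. We prove that, whatever the centering and
scaling, the Kolmogorov distance between the law of the maximal eigenvalue and
the Tracy-Widom law is at least $c\,N^{-2p/3}$ for all large $N$, with
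$c=c(V)>0$. The exponent is optimal: for every $p\ge2$ we construct a polynomial
potential for which the distance has order exactly $N^{-2p/3}$ when $N$ is an odd
multiple of $p$. The Gaussian rate $N^{-2/3}$ can thus be beaten by any power
along an arithmetic progression. No potential of this class beats it along all
integers, as we show by computing the first correction for any number of cuts.
\end{abstract}

\section{Introduction}

Tracy and Widom~\cite{TW} found their distribution as the large $N$ limit of the
law of the top eigenvalue in the Gaussian Unitary Ensemble (GUE). The same limit
is now known to hold for many other ensembles, and it is routinely used as an
approximation at finite $N$. It is natural to ask how good this approximation
can possibly be.

We study the question for the unitary ensembles, whose eigenvalues have the
joint density
\begin{equation}\label{jpdf}
\mathcal P(\lambda_1,\dots,\lambda_N)\propto
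e^{-N\sum_iV(\lambda_i)}\prod_{j<k}(\lambda_j-\lambda_k)^2 .
\end{equation}
Throughout, $V$ is real analytic on $\mathbb R$, does not depend on $N$, and
satisfies $V(x)/\ln|x|\to+\infty$ as $|x|\to\infty$. The limiting density $\rho$
is then supported on a union $J$ of $p$ disjoint compact intervals, the
\emph{cuts}. The effective potential $V(x)-2\int\ln|x-y|\rho(y)dy$ takes its
minimal value everywhere on $J$. One calls $V$ \emph{regular} if this minimum is
attained nowhere else, $\rho$ is positive inside the cuts, and $\rho$ vanishes
exactly like a square root at each endpoint. This is the generic
situation~\cite{KM}. By an affine change of variable we always normalize $V$ so
that
\begin{equation}\label{norm}
\max J=0,\qquad \rho(x)\sim\frac1\pi\sqrt{-x}\quad\text{as }x\to0^- .
\end{equation}
The GUE is $V(x)=(x+2)^2/2$, with $J=[-4,0]$.

Let $F_N(t)=\mathbb P(\lm\le t)$ and let $F$ be the GUE Tracy-Widom distribution
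function. The smallest error that centering and scaling can achieve is
\begin{equation}
d_N=\inf_{u\in\mathbb R,\ v>0}\ \sup_{s\in\mathbb R}\,|F_N(u+vs)-F(s)| .
\end{equation}
We begin with what is known.

\medskip
\noindent{\bf Typical fluctuations:} For the GUE, Johnstone and Ma~\cite{JM}
established the rate $O(N^{-2/3})$. The first correction was computed by
Choup~\cite{Choup} and by Forrester and Trinh~\cite{FT}, and
Bornemann~\cite{Bor} reduced it to $N^{-2/3}(s^2F'/20-3F''/40)$. Deift and
Gioev~\cite{DG} obtained the same rate for the kernel of the weights $e^{-V}$
with $V$ a polynomial. Recently Liu, Mao and Zhang~\cite{LMZ} proved a complete
expansion for \eqref{jpdf} when $V$ is a regular polynomial with one cut
$[a,0]$. Their first correction is
\begin{equation}\label{onecut}
N^{-2/3}\Big[\nu s^2F'(s)-\frac14\Big(\nu+\frac1{|a|}\Big)F''(s)\Big],
\end{equation}
where $\nu$ depends on $V$. No value of $\nu$ makes it vanish.

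\medskip
\noindent{\bf Large deviations:} The reason can be read from a result of Nadal
and Majumdar~\cite{NM}. Together with their derivation of $F$ from orthogonal
polynomials, they obtained the prefactor of the right tail for the GUE. In the
units \eqref{norm} their formula is
\begin{equation}\label{NMtail}
F_N'(t)\approx\frac1{8\pi}\Big(\frac1t-\frac1{t+4}\Big)
\exp\Big(-N\int_0^t\sqrt{x(x+4)}\,dx\Big),\qquad t>0,
\end{equation}
whereas $F'(s)\sim(8\pi s)^{-1}e^{-\frac43s^{3/2}}$. For a class of convex
potentials the prefactor is the same, with $4$ replaced by $|a|$~\cite{EKS}. By
changing $V$ one can match the two exponents to any order at $t=0$. The
prefactor, however, has a second pole at the far edge of the spectrum, and this
pole is responsible for the term $1/|a|$ in \eqref{onecut}.

Nadal and Majumdar end by suggesting an extension to non-Gaussian ensembles.
With several cuts there are more edges, and the asymptotics depend
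quasi-periodically on $N$~\cite{DKMVZ,BDE,BG}. The contributions of the
different edges may then cancel. We determine exactly how far the cancellation
can go.

\begin{theorem}\label{lower}
If $V$ is regular with $p$ cuts, then $\liminf_{N\to\infty}N^{2p/3}d_N>0$.
\end{theorem}

\begin{theorem}\label{example}
For every $p\ge2$ there are a regular polynomial potential with $p$ cuts and a
bounded function $\Lambda$ such that, as $N\to\infty$ through the odd multiples
of $p$, uniformly in $s\in\mathbb R$,
\[
\mathbb P\big(N^{2/3}\lm\le s\big)=F(s)+N^{-2p/3}\Lambda(s)+O\big(N^{-(2p+2)/3}\big).
\]
Hence, by Theorem~\ref{lower}, $d_N$ has order exactly $N^{-2p/3}$ for these $N$.
\end{theorem}

A restriction on $N$ is unavoidable in Theorem~\ref{example}. Let $a=\min J$,
let $\Omega=(\Omega_1,\dots,\Omega_{p-1})$ be the masses of $\rho$ to the right
of the $p-1$ gaps, and put
\begin{equation}
q_\pm=\frac1{|a|}\pm\int_{[a,0]\setminus J}\frac{dt}{t^2}.
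\end{equation}

\begin{theorem}\label{first}
Let $V$ be regular with $p$ cuts and normalized by \eqref{norm}. There are
$\nu\in\mathbb R$ and continuous real functions $\gamma,q$ on
$(\mathbb R/\mathbb Z)^{p-1}$ such that, uniformly in $s\in\mathbb R$,
\begin{equation}\label{expansion}
F_N\Big(\frac s{N^{2/3}}-\frac{\gamma(N\Omega)}N\Big)
=F+N^{-2/3}\Big[\nu s^2F'-\frac{\nu+q(N\Omega)}4F''\Big]+O(N^{-1}).
\end{equation}
The range of $q$ is $[q_-,q_+]$, and $q(0)=q_+$. With the universal constant
$c_*>0$ defined in \eqref{cstar}, the following hold.
\begin{enumerate}
\item[(a)] If $c<c_*q_+$, every sufficiently long block of consecutive positive
integers contains an $N$ with $d_N\ge cN^{-2/3}$.
\item[(b)] $\liminf N^{2/3}d_N\ge c_*\max(q_-,0)$. For every support $J$,
equality holds for some regular polynomial potential.
\end{enumerate}
\end{theorem}

For $p=1$, \eqref{expansion} is the known formula \eqref{onecut}. To our
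knowledge, no ensemble \eqref{jpdf} with a rate faster than $N^{-2/3}$ was
known, nor any lower bound for $p\ge2$. Our analytic input is the steepest
descent analysis of Deift, Kriecherbauer, McLaughlin, Venakides and
Zhou~\cite{DKMVZ}.

Section~\ref{sec:not} fixes notations and shows that the local data at the edges
can be prescribed freely. Section~\ref{sec:op} recalls the asymptotics of the
orthogonal polynomials and derives their differential equation.
Section~\ref{sec:lin} relates $d_N$ to a $2\times2$ matrix and proves
Theorem~\ref{first}. Theorems~\ref{lower} and~\ref{example} are proved in
Sections~\ref{sec:low} and~\ref{sec:ex}.

\section{Notations and scaling}\label{sec:not}

We set $\eps=N^{-1/3}$ and write $\tilde O(\cdot)$ for a bound that holds up to a
power of $\ln N$. We use the matrices
\[
\sigma_+=\begin{pmatrix}0&1\\0&0\end{pmatrix},\quad
\sigma_-=\begin{pmatrix}0&0\\1&0\end{pmatrix},\quad
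\sigma_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad
U=\frac1{\sqrt2}\begin{pmatrix}1&i\\-1&i\end{pmatrix},
\]
as well as $\sigma_1=\sigma_++\sigma_-$ and $A(x)=\sigma_++x\sigma_-$. One has
\begin{equation}\label{U}
U\sigma_3U^{-1}=-\sigma_1,\qquad \bar U=U\sigma_3,\qquad
-i\sigma_3U=U(\sigma_+-\sigma_-).
\end{equation}
The column vector $\psi=(\Ai,\Ai')^T$ solves $\psi'=A\psi$, and
\[
K(x,y)=\frac{\det(\psi(x),\psi(y))}{x-y}=\int_0^\infty\Ai(x+t)\Ai(y+t)\,dt
\]
is the Airy kernel. On $L^2(s,\infty)$ one has $0\le K<I$ and $F(s)=\det(I-K)$.
The density $F'$ is positive, and $F',F''$ decay faster than any power at both
ends.

The cuts are $[a_j,b_j]$ with $0=b_1>a_1>\dots>b_p>a_p=a$. For $j<p$ the gaps
are $\Gamma_j=(b_{j+1},a_j)$, and $\Omega_j=\int_{a_j}^0\rho$. Let
$Q(z)=\prod_j(z-a_j)(z-b_j)$, with $\sqrt Q$ analytic off $J$ and
$\sqrt Q\sim z^p$ at infinity. There is a real analytic function $h$, with no
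zero on $J$, such that
\begin{equation}\label{h}
\frac12V'(z)-\int\frac{\rho(x)\,dx}{z-x}=h(z)\sqrt{Q(z)} .
\end{equation}
On the $j$-th cut, $\pi\rho=(-1)^{j-1}h|Q|^{1/2}$. Each endpoint $e$ carries a
real analytic local coordinate $f_e$. It is positive on the side of $e$ outside
$J$, where it is defined by
\begin{equation}\label{fe}
\tfrac23f_e(z)^{3/2}=\int_e^zh\sqrt Q .
\end{equation}
We write $f=f_0$. The normalization \eqref{norm} means that
$f(z)=z+\nu z^2+\dots$, and this defines $\nu$.

\begin{lemma}\label{prescribe}
Prescribe $J$, positive masses $m_1,\dots,m_p$ of sum $1$, and an integer
$n\ge1$. At each endpoint $e$ prescribe a real analytic germ vanishing at $e$,
with positive derivative if $e=b_j$ and negative derivative if $e=a_j$. There is
a regular polynomial potential with support $J$ and mass $m_j$ on the $j$-th
cut, whose coordinates $f_e$ agree with these germs up to order $n$.
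\end{lemma}

\begin{proof}
We look for a polynomial $h$ with the following properties.
\begin{enumerate}
\item[(i)] $(-1)^{j-1}h>0$ on $[a_j,b_j]$. There is exactly one zero in each
gap, it is simple, and there is no other real zero.
\item[(ii)] $\int_{\Gamma_j}h|Q|^{1/2}=0$ and
$(-1)^{j-1}\int_{a_j}^{b_j}h|Q|^{1/2}=\pi m_j$. At each endpoint, $h$ agrees up
to order $n$ with $f_e'f_e^{1/2}/\sqrt Q$, computed from the prescribed germ.
\end{enumerate}
The last function is analytic at $e$ and has the sign required by (i). With
$L=|a|+1$, bump functions therefore give a smooth solution on $[-2L,2L]$.

On this interval (i) is an open condition in $C^n$. Condition (ii) fixes finitely
many independent linear forms, continuous on $C^n[a,0]$. By density, these forms
can be given arbitrary values on a fixed finite dimensional space of
polynomials. We approximate the smooth solution by a polynomial and restore (ii)
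by a small element of that space. We then add $(x/L)^m$, with $m$ large and
$m\equiv p-1\pmod2$, and restore (ii) once more. The added term tends to $0$ in
$C^n[a,0]$, has the required sign outside $[a,0]$, and dominates for
$|x|\ge2L$. So (i) now holds on $\mathbb R$.

Let $V'/2$ be the polynomial part of $h\sqrt Q$ at infinity. Then $V$ has even
degree $m+p+1$ and positive leading coefficient, and \eqref{h} holds with
$\pi\rho=|h||Q|^{1/2}$ on $J$ by the Plemelj formula. The effective potential
has derivative $0$ on $J$ and $2h\sqrt Q$ off $J$. By (i) and (ii) it has the
same value on all cuts and is strictly larger elsewhere. Hence $\rho$ is the
equilibrium density and $V$ is regular.
\end{proof}

\section{Orthogonal polynomials}\label{sec:op}

The eigenvalues form a determinantal process, whose kernel $K_N$ is the
Christoffel-Darboux kernel of the weight $e^{-NV}$. In this section we describe
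it near the right edge.

\subsection{Large $N$ asymptotics}

The contents of this subsection are known. For
$\theta\in(\mathbb R/\mathbb Z)^{p-1}$ there is a unique matrix $M(z;\theta)$,
analytic off $[a,0]$, equal to $I$ at infinity and $O(|z-e|^{-1/4})$ at the
endpoints, whose boundary values satisfy
\[
M_+=M_-(\sigma_+-\sigma_-)\ \text{ on }J,\qquad
M_+=M_-e^{-2\pi i\theta_j\sigma_3}\ \text{ on }\Gamma_j .
\]
It has determinant $1$. It is given by theta functions and depends continuously
on $\theta$, as do its boundary values away from the endpoints~\cite{DKMVZ}.

Put $\theta_e=\theta_j$ if $e$ borders $\Gamma_j$, and $\theta_e=0$ for
$e\in\{a,0\}$. Put $\Sigma_e=I$ for $e=b_j$ and $\Sigma_e=\sigma_3$ for $e=a_j$.
The matrix
\begin{equation}\label{Ee}
E_e=M\,e^{\pm i\pi\theta_e\sigma_3}\,\Sigma_e\,U^{-1}f_e^{\sigma_3/4},
\qquad \pm\operatorname{Im}z>0,
\end{equation}
is holomorphic and invertible near $e$. Its overall sign plays no role. We write
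$E=E_0$.

The asymptotic series of the Airy functions give a formal solution
\begin{equation}\label{formal}
\hat\Psi(w)=\mathcal G(w)\,w^{-\sigma_3/4}U e^{-\frac23Nw^{3/2}\sigma_3},\qquad
\mathcal G=I+\sum_{j\ge1}\frac{w^{-\sigma_3/4}g_j\,w^{\sigma_3/4}}{N^jw^{3j/2}},
\end{equation}
of $\hat\Psi'=NA(w)\hat\Psi$, with $\det\mathcal G=1$. The $g_j$ are constant
real matrices, diagonal for even $j$ and antidiagonal for odd $j$. Thus
\[
G_e=E_e\,\mathcal G(f_e)\,E_e^{-1}=I+\sum_{j\ge1}N^{-j}G_{e,j}
\]
has coefficients meromorphic at $e$. There are unique formal series
$R^\infty=I+\sum N^{-j}R^\infty_j$ and $R^e=I+\sum N^{-j}R^e_j$ such that
\begin{equation}\label{factor}
R^\infty=R^e\,G_e\qquad\text{near each endpoint }e,
\end{equation}
where $R_j^e$ is holomorphic at $e$, and $R^\infty_j$ is rational, vanishes at
infinity and has poles only at endpoints. Indeed $R^\infty_j$ must be the sum
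over $e$ of the principal parts of $\sum_{0\le i<j}R^e_iG_{e,j-i}$. Liouville's
theorem gives $\det R^e=1$.

\begin{proposition}[\cite{DKMVZ}, Section 4]\label{input}
Let $V$ be regular and $\theta=N\Omega$. On a fixed disc around $0$ there is, for
large $N$, a holomorphic matrix $R$ of determinant $1$ such that for real $t,t'$
in the disc
\begin{gather}
K_N(t,t')=\frac{\det(\varphi(t),\varphi(t'))}{t-t'},\qquad
\varphi(z)=H(z)\,\eps^{-\sigma_3/2}\,\psi\big(\eps^{-2}f(z)\big),\label{KN}\\
H(z)=E(0)^{-1}R(0)^{-1}R(z)E(z).\label{H}
\end{gather}
For every $k$, uniformly on the disc,
$R=I+\sum_{j=1}^kN^{-j}R_j^0+O(N^{-k-1})$, with coefficients bounded uniformly
in $\theta$.
\end{proposition}

In Riemann-Hilbert language, $M$ is the outer parametrix, $G_e$ is its mismatch
with the Airy parametrix on a circle around $e$, and $R$ is the error matrix,
whose other jumps are exponentially small. Equation \eqref{KN} is the
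Christoffel-Darboux formula with a constant matrix removed. See
\cite{CFWW} for a recent account of the multi-cut analysis and
\cite[Section 8]{KMVV} for the order by order solution of \eqref{factor}. We
also use the standard large deviation bound~\cite{BG}: for regular $V$ and fixed
$\delta>0$, the probability $\mathbb P(\lm>\delta)$ is exponentially small in $N$.

\subsection{Differential equation}

Let $\tilde E(z)=E(0)^{-1}E(z)$, so that $H=\tilde E+O(|z|/N)$. By uniqueness,
$\overline{M(\bar z)}=\sigma_3M(z)\sigma_3$. With \eqref{U} this gives
$\bar E=\sigma_3E$ on the real axis, so $\tilde E$ is real there. Define
\[
P(z;\theta)=-\sqrt{Q(z)}\;E(0)^{-1}M(z)\,\sigma_3\,M(z)^{-1}E(0).
\]
The matrix $M\sigma_3M^{-1}$ changes sign across $J$, has no jump on the gaps and
is $O(|z-e|^{-1/2})$. Hence
\begin{equation}\label{P}
P\text{ is a polynomial of degree at most }p,\qquad \tr P=0,\qquad \det P=-Q .
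\end{equation}
Such matrices are classical in the theory of hyperelliptic
curves~\cite{Mumford}. Since $f^{\sigma_3/4}A(f)f^{-\sigma_3/4}=f^{1/2}\sigma_1$,
equations \eqref{U}, \eqref{fe} and \eqref{Ee} give
\begin{equation}\label{hP}
hP=f'\,\tilde E\,A(f)\,\tilde E^{-1}.
\end{equation}
In particular $P$ is real.

Let $\Psi$ solve $\Psi'=A\Psi$ with $\Psi(0)=I$, and put
$\Phi(z)=H(z)\eps^{-\sigma_3/2}\Psi(\eps^{-2}f(z))$. Differentiating, we obtain
on a fixed disc around $0$
\begin{equation}\label{lax}
\Phi'=NL_N\Phi,\qquad
L_N=f'HA(f)H^{-1}+\frac1NH'H^{-1}=hP+O(N^{-1}).
\end{equation}

\subsection{Half-periods and the function $q$}

We define real numbers $\alpha,\gamma,q$, continuous in $\theta$, by
\[
\tilde E'(0)=\begin{pmatrix}\alpha&*\\\gamma&-\alpha\end{pmatrix},\qquad
\frac{P_{21}(z)^2}{Q(z)}=z\big(1-qz+O(z^2)\big).
\]
Since $h^2Q=f'^2f$, equation \eqref{hP} gives
$P_{21}^2/Q=(f\tilde E_{22}^2-\tilde E_{21}^2)^2/f$. This has the stated form,
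with
\begin{equation}\label{q}
q=4\alpha+2\gamma^2-\nu .
\end{equation}

When every $\theta_j$ is $0$ or $\frac12$, the matrix $M$ is elementary. Put
$\kappa_j=e^{2\pi i\theta_j}=\pm1$ and
\begin{equation}\label{r}
r_\theta(z)=\frac z{z-a}\prod_{j=1}^{p-1}\Big(\frac{z-b_{j+1}}{z-a_j}\Big)^{\kappa_j},
\qquad r=\frac{r_\theta}{r_\theta'(0)} .
\end{equation}
Take the branch of $\ln r_\theta$ off $[a,0]$ that vanishes at infinity. From
above, $\arg r_\theta$ equals $\pi$ on $J$ and $\pi(1-\kappa_j)$ on $\Gamma_j$.
By \eqref{U} and uniqueness, $M=U^{-1}r_\theta^{-\sigma_3/4}U$. It follows that
\begin{equation}\label{half}
\tilde E=\Big(\frac fr\Big)^{\sigma_3/4},\qquad P_{21}^2=Qr,\qquad
q=\frac1{|a|}+\sum_{j=1}^{p-1}\kappa_j\int_{\Gamma_j}\frac{dt}{t^2}.
\end{equation}
Thus $q(0)=q_+$ and $q(\frac12,\dots,\frac12)=q_-$. For the GUE, $r'/(8\pi r)$ is
exactly the prefactor in \eqref{NMtail}.

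\begin{lemma}\label{range}
The range of $q$ is $[q_-,q_+]$.
\end{lemma}

\begin{proof}
Inside the cuts $P_{11}^2+P_{12}P_{21}=Q<0$, so $P_{21}\ne0$ there. The torus is
connected, so the sign of $P_{21}$ on each cut does not depend on $\theta$. At
$\theta=0$, \eqref{half} gives $P_{21}\propto\prod_j(z-b_j)$, and these signs
alternate. For every $\theta$, therefore, $P_{21}$ has a zero $\tau_j$ in the
closure of each gap. With the zero at $0$ these are all its zeros, by \eqref{P}.
Taking the logarithmic derivative of $P_{21}^2/(zQ)$ at $0$ yields
\[
q=\frac1{|a|}+\sum_{j=1}^{p-1}\Big(\frac1{|a_j|}+\frac1{|b_{j+1}|}-\frac2{|\tau_j|}\Big)
\in[q_-,q_+].
\]
(This has the form of the trace formula for Hill's equation~\cite{MvM}.) Both
ends are attained and $q$ is continuous.
\end{proof}

\section{Distance to the Tracy-Widom distribution}\label{sec:lin}

In this section we write the rescaled kernel as the Airy kernel deformed by a
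matrix $T(x)$, and we compare the size of $F_N-F$ with that of $T-I$.

\subsection{Linearization}

We call a scaling $z(x)=u_N+v_Nx$ \emph{admissible} if $u_N=O(\eps^3)$ and
$v_N=\eps^2(1+O(\eps^2))$. For such a scaling put $X(x)=\eps^{-2}f(z(x))$ and
\begin{equation}\label{T}
S(x)=\big[\eps^{\sigma_3/2}H(z(x))\,\eps^{-\sigma_3/2}\big]\,
\big[\Psi(X(x))\Psi(x)^{-1}\big],\qquad T(x)=S(0)^{-1}S(x).
\end{equation}
The conjugation multiplies $H_{12}$ by $\eps$ and $H_{21}$ by $\eps^{-1}$. The
second bracket is the propagator of the Airy equation from $x$ to $X(x)$. We have
$\det S=1$, and \eqref{KN} becomes
\[
v_NK_N(z(x),z(y))=K_T(x,y):=\frac{\det(T(x)\psi(x),T(y)\psi(y))}{x-y}.
\]
For complex $|x|\le\eps^{-1/2}$ one has $z(x)=O(\eps^{3/2})$ and
$X(x)-x=O(\eps)$. Both brackets in \eqref{T} are then $I+O(\eps^{1/2})$, and
$S(0)=I+O(\eps)$. By Cauchy's inequalities,
\begin{equation}\label{logT}
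\ln T(x)=\sum_{i\ge1}B_ix^i,\qquad \tr B_i=0,\qquad |B_i|\le C\eps^{(i+1)/2}.
\end{equation}

Let $\mathcal B_n$ be the space of traceless complex matrix polynomials $B$ of
degree at most $n$ with $B(0)=0$. We write $\|B\|$ for the largest norm of a
coefficient. For $B\in\mathcal B_n$ define a finite rank kernel and the
corresponding first variation of $F$:
\begin{gather*}
D_B(x,y)=\det\Big(\frac{B(x)-B(y)}{x-y}\,\psi(x),\,\psi(y)\Big),\\
\Lambda_B(s)=\frac d{dt}\Big|_{t=0}\det(I-K-tD_B)=-F(s)\tr\big((I-K)^{-1}D_B\big),
\end{gather*}
where the operators act on $L^2(s,\infty)$. Expressing $F$ through the
eigenvalues of $K$ gives $F(s)\|(I-K)^{-1}\|\le e^{1-\tr K}$. As $s\to-\infty$,
$\tr K$ grows like $|s|^{3/2}$ while the trace norm $\|D_B\|_1$ grows at most
polynomially. Together with the decay of $\psi$ at $+\infty$, this gives
\begin{equation}\label{decay}
|\Lambda_B(s)|\le C_n\|B\|\,e^{-c|s|^{3/2}}\qquad(s\in\mathbb R).
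\end{equation}

The next lemma passes from the kernel to the determinant, as is done
in~\cite{Bor,LMZ}. We need an error that is quadratic in the actual size of the
perturbation.

\begin{lemma}\label{linear}
Fix $n\ge1$ and an admissible scaling, and let $B=\sum_{i\le n}B_ix^i$ with the
$B_i$ of \eqref{logT}. Uniformly in $s\in\mathbb R$,
\[
F_N(z(s))=F(s)+\Lambda_B(s)+\tilde O\big(\|B\|^2+\eps^{n/2}\big).
\]
\end{lemma}

\begin{proof}
Let $\ell=\ln N$. Call a quantity negligible if it is $O(N^{-k})$ for all $k$. By
\eqref{KN}, $K_N(t,t)\le N^Ce^{-c\ell^{3/2}}$ for $z(\ell)\le t\le\delta$, with
$\delta$ small and fixed. Hence $\mathbb P(\lm>z(\ell))$ is negligible. By
monotonicity and \eqref{decay} it suffices to treat $|s|\le\ell$. Up to a
negligible error we then have
\[
F_N(z(s))=\det(I-K-\Delta),\qquad \Delta=\chi K_T\chi-K,
\]
where $\chi$ is the indicator of $(s,\ell)$.

Since $\det T=1$, we can write
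$(K_T-K-D_B)(x,y)=\det(W(x,y)\psi(x),\psi(y))$ with
\[
W(x,y)=\frac{T(y)^{-1}T(x)-I-B(x)+B(y)}{x-y}=\sum_{i,j\ge0}W_{ij}x^iy^j .
\]
This function is holomorphic for $|x|,|y|\le3\ell$. By \eqref{logT} it is
$\tilde O(\|B\|^2+\eps^{n/2})$ on $|x|=2\ell$, $|y|=3\ell$. Cauchy's inequalities
give the same bound for $\sum|W_{ij}|\ell^{i+j}$. On $L^2(s,\ell)$ the term
$(i,j)$ contributes an operator of trace norm at most
$C|W_{ij}|\ell^{i+j}\int_{-\ell}^\ell|\psi|^2$. The differences $\chi K\chi-K$
and $\chi D_B\chi-D_B$ have negligible trace norm. Therefore
\[
\|\Delta-D_B\|_1=\tilde O(\|B\|^2+\eps^{n/2}),\qquad \|D_B\|_1=\tilde O(\|B\|).
\]

For any trace class $D$, the bound $\|I-K\|\le1$ and Weyl's inequality for
singular values give $|\det(I-K-tD)|\le e^{|t|\|D\|_1}$. The coefficient of $t^k$
in this entire function is thus at most $e\|D\|_1^k$ in modulus. We apply this to
$D=\Delta$ for $k\ge2$, and to $D=\Delta-D_B$ for $k=1$.
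\end{proof}

\subsection{Right tail}

No deformation of this kind can be hidden from the maximal eigenvalue, because
the right tail detects it.

\begin{lemma}\label{inject}
There is $c_n>0$ such that $\sup_s|\Lambda_B(s)|\ge c_n\|B\|$ for all
$B\in\mathcal B_n$.
\end{lemma}

\begin{proof}
The space is finite dimensional, so we only need to show that $\Lambda_B\equiv0$
implies $B=0$. If $\Lambda_B\equiv0$, then as $s\to+\infty$
\begin{equation}\label{tail}
\int_s^\infty D_B(x,x)\,dx=-\tr\big((I-K)^{-1}KD_B\big)
=O\big(s^Ce^{-\frac83s^{3/2}}\big).
\end{equation}
With $\varrho=\Ai'/\Ai$, we have in terms of the entries of $B'$
\[
D_B(x,x)=\Ai(x)^2\,\big[B_{12}'\varrho^2+2B_{11}'\varrho-B_{21}'\big].
\]
The asymptotic series of $\varrho$ in powers of $x^{-1/2}$ diverges, since
otherwise the series of $\Ai$ would converge. It is therefore not algebraic over
$\mathbb C(x)$, by Puiseux's theorem. If $B'\ne0$, the bracket thus has a nonzero
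asymptotic series, and $D_B(x,x)\sim cx^me^{-\frac43x^{3/2}}$ for some $m$ and
some $c\ne0$. This contradicts \eqref{tail}. Hence $B'=0$, and $B=0$.
\end{proof}

\subsection{First correction: proof of Theorem \ref{first}}\label{sec:first}

We need two identities (compare~\cite{Bor}):
\begin{equation}\label{two}
\Lambda_{x\sigma_3}=-F'',\qquad \Lambda_{x^2A(x)}=s^2F' .
\end{equation}
For the first, $F(s+t)$ is the Fredholm determinant on $L^2(s,\infty)$ of
\[
K(x+t,y+t)=K(x,y)-t\Ai(x)\Ai(y)-\tfrac12t^2D_{x\sigma_3}(x,y)+O(t^3).
\]
The term linear in $t$ has rank one, so by itself it contributes nothing to order
$t^2$. For the second, put $k(x)=x+tx^2$ with small $t\ge0$. The kernel
$\sqrt{k'(x)k'(y)}\,K(k(x),k(y))$ has Fredholm determinant $F(s+ts^2)$. Its
derivative at $t=0$ is
$(x^2\partial_x+y^2\partial_y+x+y)K=D_{x^2A}$.

Take $z(x)=\eps^2x-\gamma\eps^3$. For $|x|\le1$ we have
$X-x=-\gamma\eps+\nu\eps^2x^2+O(\eps^3)$. Up to $O(\eps^3)$, the two brackets in
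\eqref{T} are
\begin{gather*}
I+\eps\gamma x\sigma_-+\eps^2(\alpha x\sigma_3-\gamma^2\sigma_-),\\
I-\eps\gamma A+\eps^2\big(\nu x^2A+\tfrac12\gamma^2(xI+\sigma_-)\big).
\end{gather*}
Multiplying them and using \eqref{q}, we get
\[
S=I-\eps\gamma\sigma_++\eps^2\big(B^*(x)-\tfrac12\gamma^2\sigma_-\big)+O(\eps^3),
\qquad B^*=\frac{\nu+q}4\,x\sigma_3+\nu x^2A .
\]
So $T=I+\eps^2B^*+O(\eps^3)$. Lemma~\ref{linear} with $n=8$, together with
\eqref{decay} and \eqref{two}, proves \eqref{expansion}.

We now optimize the scaling. The error of an arbitrary scaling is the uniform
distance between the left side of \eqref{expansion} and $F(s+c_0+c_1s)$, for some
$c_0$ and $c_1>-1$. If this error is $O(\eps^2)$, then evaluation at $s=0$ and
$s=1$ gives $c_0,c_1=O(\eps^2)$. In particular \emph{every scaling with error
$O(\eps^2)$ is admissible}. For such scalings
$F(s+c_0+c_1s)=F+(c_0+c_1s)F'+O(\eps^4)$ uniformly. Hence
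\begin{gather}
d_N=N^{-2/3}\,\mathcal N\big(\nu,q(N\Omega)\big)+O(N^{-1}),\label{dN}\\
\mathcal N(\nu,q)=\min_{c_0,c_1}\ \sup_s
\Big|(\nu s^2+c_1s+c_0)F'-\frac{\nu+q}4F''\Big|.\notag
\end{gather}
As $F''/F'\sim-2\sqrt s$ at $+\infty$, the functions $F',sF',s^2F',F''$ are
linearly independent, and $\mathcal N$ is a norm on $\mathbb R^2$. Therefore
\begin{equation}\label{cstar}
c_*:=\min_\nu\mathcal N(\nu,1)=\mathcal N(\nu_*,1)>0,\qquad
\mathcal N(\nu,q)\ge c_*|q| .
\end{equation}

The sequence $N\Omega$ returns to every neighbourhood of $0$ in the torus with
bounded waiting times. Since $q(0)=q_+$, this proves (a). The inequality in (b)
follows from Lemma~\ref{range}. For equality, use Lemma~\ref{prescribe} to make
$1,\Omega_1,\dots,\Omega_{p-1}$ rationally independent and
$\nu=\nu_*\max(q_-,0)$. Then $N\Omega$ is equidistributed, and $q(N\Omega)$ tends
to $\max(q_-,0)$ along a subsequence. \qed

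\section{Double scaling limit and the lower bound}\label{sec:low}

In this section we prove Theorem~\ref{lower}. The idea is that a very small $d_N$
forces the differential equation \eqref{lax} to agree with the Airy equation to a
higher order than a polynomial matrix of degree $p$ allows.

Suppose that $d_N=o(\eps^{2p})$ along a subsequence, and choose scalings with
error $o(\eps^{2p})$. They are admissible by Section~\ref{sec:first}.
Lemmas~\ref{linear} and~\ref{inject} with $n=4p+2$ give
\[
c_n\|B\|\le o(\eps^{2p})+\tilde O(\|B\|^2).
\]
Since $\|B\|=O(\eps)$ by \eqref{logT}, we conclude that $\|B\|=o(\eps^{2p})$. The
remaining terms of \eqref{logT} are $O(\eps^{2p+2})$ for $|x|\le2$. So
$T=I+o(\eps^{2p})$ on this disc, and
\begin{equation}\label{err}
T'T^{-1}+TAT^{-1}=A(x)+\mathcal E(x),\qquad
\sup_{|x|\le1}|\mathcal E(x)|=o(\eps^{2p}).
\end{equation}

Let $C_N=\eps^{-\sigma_3/2}S(0)\eps^{\sigma_3/2}$. This matrix has determinant
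$1$, and it is bounded because $S(0)=I+O(\eps)$. By \eqref{T},
\[
T(x)\Psi(x)=\eps^{\sigma_3/2}C_N^{-1}\Phi(z(x)).
\]
We take the logarithmic derivative of both sides, use \eqref{lax} and
\eqref{err}, and return to the macroscopic variable $w=\eps^2x$. This gives the
identity
\begin{equation}\label{compare}
\frac{v_N}{\eps^2}\,C_N^{-1}L_N\Big(u_N+\frac{v_N}{\eps^2}\,w\Big)C_N
=A(w)+\begin{pmatrix}\eps\mathcal E_{11}&\mathcal E_{12}\\
\eps^2\mathcal E_{21}&\eps\mathcal E_{22}\end{pmatrix}\Big(\frac w{\eps^2}\Big).
\end{equation}
Along a further subsequence, $C_N$ and $N\Omega$ (mod $1$) converge. The left
side then converges, uniformly on a fixed disc, to $h(w)\hat P(w)$. Here
$\hat P$ is conjugate to some $P(\cdot\,;\theta)$ by a constant matrix, so it
satisfies \eqref{P}.

In the last matrix of \eqref{compare}, the coefficient of $w^k$ is
$o(\eps^{2p-2k})$ in every entry, and $o(\eps^{2p+2-2k})$ in the entry $(2,1)$.
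Passing to the limit in the Taylor coefficients at $w=0$, we obtain
\[
h\hat P_{11}=O(w^{p+1}),\qquad h\hat P_{12}=1+O(w^{p+1}),\qquad
h\hat P_{21}=w+O(w^{p+2}).
\]
Now $h(0)\ne0$. The polynomial $\hat P_{11}$ has degree at most $p$, so it
vanishes identically. The polynomial $\hat P_{21}-w\hat P_{12}$ has degree at
most $p+1$ and is $O(w^{p+2})$, so it vanishes as well. Thus
\[
Q=-\det\hat P=w\,\hat P_{12}^{\,2}.
\]
This is impossible, since $Q$ has even degree $2p$. \qed

\section{Potentials that reach the bound}\label{sec:ex}

In this section we prove Theorem~\ref{example}. Three functions make $T$ differ
from $I$, namely $\tilde E$, $f$ and $R$. We control the first through the
support, the second through the density at the right edge, and the third through
the density at the other edges.

\subsection{Support and filling fractions}

Let $\omega(z)=\prod_{j=1}^{p-1}(1+z/j)$ and, for small fixed $\eta>0$,
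\begin{equation}\label{rex}
r(z)=\frac{z\,\omega(z)}{\omega(z)+\eta z^p},\qquad\text{so that}\qquad
\frac z{r(z)}=1+\eta z^p+O(z^{p+1}).
\end{equation}
The denominator has $p$ simple negative zeros. One lies close to each $-j$ and
differs from it, and the last tends to $-\infty$ as $\eta\to0$. Let $J$ be the
closure of $\{x\in\mathbb R:r(x)<0\}$. It consists of $p$ intervals. Its right
end is the zero $0$, its left end is a pole, and each gap is bounded by one zero
and one pole. Hence $r$ is the function \eqref{r} for some
$\theta\in\{0,\frac12\}^{p-1}$.

We choose $\Omega_j=(j-\theta_j)/p$, an increasing sequence in $(0,1)$. Then
$N\Omega\equiv\theta\pmod1$ for every odd multiple $N$ of $p$. For these $N$, the
matrices $E_e$ and all coefficients in \eqref{factor} are independent of $N$.

Multiplying $M$ on the left by a constant matrix conjugates $G_e$, $R^e$ and $R$,
and leaves $H$ unchanged. We may therefore work with $M=r^{-\sigma_3/4}U$. By
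\eqref{r}, the factor $e^{\pm i\pi\theta_e\sigma_3}\Sigma_e$ in \eqref{Ee} is a
scalar when $e$ is a zero of $r$, and a multiple of $\sigma_3$ when $e$ is a
pole. So, up to a constant scalar and possibly a left factor $\sigma_3$,
\begin{equation}\label{Ehalf}
E_e=(f_e/r)^{\sigma_3/4}\ \text{ at the zeros},\qquad
E_e=\sigma_1(rf_e)^{\sigma_3/4}\ \text{ at the poles}.
\end{equation}
Consequently $G_{e,j}$ is real, diagonal for even $j$ and antidiagonal for odd
$j$. By induction the same is true of $R_j^\infty$ and $R_j^e$.

\subsection{Response to a change at another edge}

We now regard the germs $f_e$ as free data in the formal problem \eqref{factor}.
Put $n_j=\lceil3j/2\rceil$, which is the increasing sequence $2,3,5,6,\dots$

\begin{lemma}\label{response}
Let $e\ne0$ and $j\ge1$. Adding $t(z-e)^{n_j}$ to $f_e$ leaves
$R^0_1,\dots,R^0_{j-1}$ unchanged and adds $t\,c_{e,j}\,\sigma/(z-e)$ to $R_j^0$.
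The constant $c_{e,j}$ is real and nonzero, and depends on the germs only through
$f_e'(e)$. For even $j$, $\sigma=\sigma_3$. For odd $j$, $\sigma=\sigma_+$ if $e$
is a zero of $r$ and $\sigma=\sigma_-$ if $e$ is a pole.
\end{lemma}

\begin{proof}
A dot denotes $\partial/\partial t$, at an arbitrary value of $t$. From
\eqref{Ee}, $\dot E_e=\dot f_eE_e\sigma_3/(4f_e)$. Hence
$\dot G_eG_e^{-1}=(z-e)^{n_j}E_eZ(f_e)E_e^{-1}$, where
\[
Z(w)=\frac{\sigma_3-\mathcal G\sigma_3\mathcal G^{-1}}{4w}+\mathcal G'\mathcal G^{-1}
=\frac{\sigma_3}{4w}+NA(w)+Nw^{1/2}\,Y,\qquad Y=\hat\Psi\sigma_3\hat\Psi^{-1}.
\]
The second equality is the equation $\hat\Psi'=NA\hat\Psi$. The same equation
gives $Y'=N[A,Y]$. With $y=-Y_{12}$ this reads
\[
Y_{11}=\frac{y'}{2N},\qquad Y_{21}=\frac{y''}{2N^2}-wy,\qquad y'''=N^2(4wy'+2y).
\]
By \eqref{formal}, $y=\sum_{l\ge0}y_lN^{-2l}w^{-3l-1/2}$ with $y_0=1$. The last
equation becomes
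\[
12(l+1)\,y_{l+1}=(3l+\tfrac12)(3l+\tfrac32)(3l+\tfrac52)\,y_l ,
\]
so every $y_l$ is positive. We find $Z=\sum_{i\ge1}N^{-i}Z_i$ with
\[
Z_{2l-1}=-y_l\,w^{-3l}\big(\sigma_++O(w)\big),\qquad
Z_{2l}=-\frac{6l+1}4\,y_l\,w^{-3l-1}\sigma_3 .
\]
Thus $Z_i$ has a pole of order exactly $n_i+1$. In $\dot G_eG_e^{-1}$, the
coefficients of $N^{-i}$ with $i<j$ are holomorphic at $e$, and that of $N^{-j}$
has a simple pole. By \eqref{Ehalf} its residue is $c_{e,j}\sigma$, as described
in the statement. It does not depend on $t$, because $n_j\ge2$.

Differentiating \eqref{factor} gives, near $e$,
\[
\dot R^\infty(R^\infty)^{-1}=\dot R^e(R^e)^{-1}+R^e\,\dot G_eG_e^{-1}(R^e)^{-1}.
\]
Near any other endpoint $e'$, the left side equals $\dot R^{e'}(R^{e'})^{-1}$ and
is holomorphic. Its coefficients vanish at infinity, so Liouville's theorem gives
\[
\dot R^0(R^0)^{-1}=\dot R^\infty(R^\infty)^{-1}
=N^{-j}\,\frac{c_{e,j}\,\sigma}{z-e}+O(N^{-j-1})
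\]
as formal series. It remains to integrate in $t$.
\end{proof}

\subsection{Cancellation of the corrections}

We start from $f_0(z)=z$ and $f_e(z)=\pm(z-e)$, with the signs required in
Lemma~\ref{prescribe}. For $j=1,\dots,p$ in turn, we modify the germs at the
endpoints $e\ne0$ so that
\begin{equation}\label{flat}
R_j^0(z)=R^0_j(0)+O(z^p).
\end{equation}
By Lemma~\ref{response}, step $j$ does not disturb the earlier steps.

The coefficient of $z^k$ in $\sum_et_e/(z-e)$ is $-\sum_et_ee^{-k-1}$. If $e$
runs over at least $p-1$ distinct nonzero points, a Vandermonde determinant shows
that the coefficients with $1\le k\le p-1$ can be given arbitrary real values.
Now $r$ has $p-1$ zeros other than $0$, and it has $p$ poles. For odd $j$, the
matrix $R^0_j$ is antidiagonal. We obtain \eqref{flat} by using the zeros for the
entry $(1,2)$ and the poles for the entry $(2,1)$. For even $j$ it is diagonal,
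and we treat its $\sigma_3$ component in the same way. Its trace needs no
adjustment: by $\det R^0=1$ it is a polynomial in the entries of
$R_1^0,\dots,R^0_{j-1}$, which are already constant up to $O(z^p)$.

Conditions \eqref{flat} for $j\le p$ involve only finitely many Taylor
coefficients of the germs. By Lemma~\ref{prescribe} there is a regular polynomial
potential with support $J$ and filling fractions $\Omega$ for which they hold, and
for which $f(z)=z+O(z^{p+2})$.

Let $N$ be an odd multiple of $p$, and take $z=\eps^2x$ with $|x|\le1$.
Proposition~\ref{input} gives
\[
R(0)^{-1}R(z)=I+O(N^{-1}|z|^p+N^{-p-1})=I+O(\eps^{2p+3}),
\]
and the conjugation in \eqref{T} costs at most a factor $\eps^{-1}$. The matrix
$E=\tilde E=(f/r)^{\sigma_3/4}$ is diagonal, and by \eqref{rex} it equals
$I+\frac\eta4z^p\sigma_3+O(z^{p+1})$. Finally $X(x)-x=O(\eps^{2p+2})$. Altogether
\[
T(x)=I+\frac\eta4\,\eps^{2p}x^p\sigma_3+O(\eps^{2p+2}).
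\]
We apply Lemma~\ref{linear} with $n=4p+6$, and \eqref{decay}. Since $4p>2p+2$,
this proves Theorem~\ref{example} with
$\Lambda=\frac\eta4\Lambda_{x^p\sigma_3}$. \qed

\medskip
For two cuts, the rate is reached without any tuning at the other edges. Take any
regular potential with
\[
J=[-6,-3]\cup[-2,0],
\]
equal masses on the two cuts, and $f(z)=z+O(z^3)$. For even $N$ we have
$q=\frac13$, so $d_N$ has order $N^{-2/3}$ by \eqref{dN}. For odd $N$ we have
$r=9z(z+2)/[(z+3)(z+6)]=z+O(z^3)$. The crude bound $R(z)-R(0)=O(|z|/N)$ then
gives $T=I+O(\eps^4)$ for $|x|\le1$. By Lemma~\ref{linear} and
Theorem~\ref{lower}, $d_N$ has order $N^{-4/3}$.

\section{Conclusion}

For a fixed regular real analytic potential, the number of cuts sets the best
possible accuracy of the Tracy-Widom approximation. With $p$ cuts, no centering
and scaling gives an error $o(N^{-2p/3})$, even along a subsequence, and a
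polynomial potential reaches the order $N^{-2p/3}$ along an arithmetic
progression. Along all integers the Gaussian exponent $2/3$ cannot be improved,
because the contributions of the gaps to $q$ add up whenever $N\Omega$ is close
to an integer vector.

The construction does not control the degree of the potential, and we have not
determined how large the set of exceptionally accurate sizes can be. The method
relies on orthogonal polynomials, so the corresponding questions for the
orthogonal and symplectic ensembles are not covered.

\end{document}
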